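\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ep}{\epsilon}
\newcommand{\cp}{C_{\Phi}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sym}[2]{#1 & = \text{#2}}

\begin{document}
\title{How Slow Must The Target Be? A $d^2$ Law For Tracking By Linear Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The all-time tracking bound of Kumar, Borkar and Shetty assumes that a time-varying linearization is exponentially stable. We determine how slow the target must be for this assumption to follow from stability of the frozen dynamics, in the following model. The target moves on a circle at speed $\ep$. The drift is linear, with a $d\times d$ matrix of norm at most one that is affine in the target. Every frozen semigroup is bounded by $Ke^{-\beta t}$, where $K$ is fixed and exceeds an absolute constant. The critical speed is then $\beta^{o(1)}\max\{\beta^2,\beta/d^2\}$ as $\beta\to0$, uniformly in $d\ge2$. For speeds between $\beta^2$ and $\beta/d^2$, with small margins at both ends, tracking succeeds at small stepsizes, but the worst-case constant in the error bound lies between $\exp(d^{2-o(1)})$ and $\exp(O(d^2\log(\ep/\beta^2)))$. The upper bounds use a Bernstein inequality for rational Lyapunov functions. The examples are built from long monotone paths in line arrangements.
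\end{abstract}

\section{Introduction}

\subsection{Background}

The constant stepsize scheme
\begin{equation}\label{alg}
x_{n+1}=x_n+a\left[h(x_n,y_n)+M_{n+1}+\varepsilon_{n+1}\right],\qquad x_n\in\mathbb{R}^d,
\end{equation}
is used to follow the root $\lambda(y_n)$ of $h(\cdot,y_n)$ while $y_n=y(n)$ moves according to $\dot y=a\ep\gamma(y)$. Here $M_n$ is martingale difference noise and $\|\varepsilon_n\|\le\varepsilon^*$. Kumar, Borkar and Shetty \cite{KBS} bounded the root mean square error, for all $n$, by a decaying transient plus terms of order $\varepsilon^*$, $\ep$ and $\max\{a^{1.5}d^{3.25},a^{0.5}d^{2.5}\}$.

Their key hypothesis, labelled $(\dagger)$, says that the transition matrix of the linearization along the moving target is bounded by a constant $\cp$ times a decaying exponential. They justify it by a separation of time scales, recall a sufficient condition of Solo \cite{Solo}, and name this step as one where their analysis might be improved.

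What one usually knows is that the dynamics is stable, say at rate $\beta$, when the target is held fixed. This leaves two questions. How small must $\ep$ be, in terms of $\beta$ and $d$, for $(\dagger)$ to follow? And how much dependence on $d$ is hidden in $\cp$? We answer both, up to subpolynomial factors in $\ep$ and in $\log\cp$, for a circular target and a drift matrix that is affine in the target.

\subsection{Comparison with Prior Art}

Recent tracking bounds such as \cite{CDH,Kho} assume strong convexity or contraction in a fixed inner product. Then $(\dagger)$ holds at every speed, and our questions do not arise.

Without such an assumption, the standard tools are the freezing method and its relatives \cite{AV,Coppel,Solo,GLLB}. For a fixed overshoot they give stability when the rate of variation of the matrix is at most a small multiple of $\beta^2$. A test that uses only the overshoot, $\beta$ and this rate cannot do better, because of planar examples of Markus--Yamabe type \cite{MY}. In our model, however, those examples need speed $\ep$ of order $\beta$. The known range for the critical speed is thus from $\beta^2$ to $\beta$. We know of no earlier result that locates it in this range as a function of $d$.

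Several ingredients of our proofs are known. Lyapunov matrices of degree $O(d^2)$ for one-parameter families appear in \cite{ZTI}. The variation of a bounded rational function is central to the sharp Kreiss matrix theorem \cite{LT,Spijker}, and we use the Bernstein inequality of \cite{BEZ}. Pairing time averages of a solution and an adjoint solution is a device from semigroup theory \cite{vC}. Our examples transfer amplitude at frequency crossings, as in Landau--Zener theory \cite{Zener}. To organize these crossings we adapt a construction of Balogh, Regev, Smyth, Steiger and Szegedy \cite{BRSSS}, who showed that $n$ lines can carry a monotone path with $n^{2-o(1)}$ turns.

\subsection{Our contributions}

The main result is Theorem \ref{main}. Consider the model of Section 2.1 with a fixed, sufficiently large overshoot $K$. Put $L=\log(2+\ep/\beta^2)$ and fix $\eta\in(0,1)$.

\begin{enumerate}
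\item Hypothesis $(\dagger)$ holds whenever $\ep\le c\beta/(d^2L)$. This improves on the classical condition $\ep\le c\beta^2$ when $\beta d^2$ is small.

\item The exponent $2$ of $d$ is optimal. At some speed $\ep\le C_\eta\beta/\min\{d^2,1/\beta\}^{1-\eta}$, the iterates can diverge for every sufficiently small stepsize. So $\ep\ll\beta$ is not enough for tracking, and for $d\ge\beta^{-1/2}$ the classical exponent of $\beta$ cannot be improved.

\item For large $d$ and $d^{\eta}\beta^2\le\ep\le c\beta/(d^2L)$, the worst-case value of $\cp$ lies between $\exp(d^{2-\eta})$ and $\exp(Cd^2L)$. At small stepsizes the lower bound is also seen in the actual tracking error.
\end{enumerate}

Two limitations should be noted. The upper bounds use the algebraic dependence of the matrix on the target and do not cover general smooth drifts. The examples need $K$ to exceed a large absolute constant.

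\subsection{Organization}

Section 2 sets up the model and relates the tracking error to a transition matrix. Section 3 bounds this matrix from above and then constructs the examples. Section 4 assembles the main result, and Section 5 lists open questions. The appendix collects three classical estimates.

\subsection{Symbols and Notation}

Norms are Euclidean or the induced operator norms. The letters $c,C$ denote positive constants that depend only on $K$. In Sections 3.4--3.6 they are absolute. Parentheses below give the defining section.
\begin{align*}
\sym{\A}{class of admissible matrix functions $A(\cdot)$ (2.1)}\\
\sym{K,\beta}{overshoot and decay rate of the frozen dynamics (2.1)}\\
\sym{\Phi,\cp}{transition matrix and its stability constant (2.1)}\\
\sym{\xi_n}{tracking error $x_n-\lambda(y_n)$ (2.1)}\\
\sym{Z}{$\min\{d^2,\ep^{-1/2}\}$ (2.1)}\\
\sym{L}{$\log(2+\ep/\beta^2)$ (2.1)}\\
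\sym{D,N,S}{duration, number of turns and slope bound of a path (3.3, 3.4)}\\
\sym{F}{matrix function built from a path (3.4)}
\end{align*}

\section{Preliminaries}

\subsection{The tracking problem}

Let $d\ge2$, $0<\beta\le1/8$, $0<\ep\le1$ and $0<a<1$, and put $t_n=na$. We take $\gamma$ to be the rotation field of the plane, so that $y_n=(\cos\ep t_n,\sin\ep t_n)$. The drift is
\[
h(x,y)=\big(A_0+y^{(1)}A_1+y^{(2)}A_2\big)\big(x-\lambda(y)\big),
\]
where the $A_i$ are real $d\times d$ matrices and $\lambda$ has Lipschitz constant $L_\lambda$. Write $A(s)=A_0+A_1\cos s+A_2\sin s$. The class $\A=\A(d,\beta,K)$ consists of those $A(\cdot)$ for which
\begin{equation}\label{class}
\|A(s)\|\le1,\qquad \|e^{tA(s)}\|\le Ke^{-\beta t}\qquad(s\in\mathbb{R},\ t\ge0).
\end{equation}
Since $2A'(s)=A(s+\pi/2)-A(s-\pi/2)$, we also have $\|A'(s)\|\le1$.

We assume that $x_0$ is deterministic and $\E\|M_n\|^2\le\sigma^2$. By the \emph{Gaussian case} we mean that the $M_n$ are independent $N(0,I/d)$ vectors and $\varepsilon_n=0$. The tracking error $\xi_n=x_n-\lambda(y_n)$ satisfies
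\begin{equation}\label{err}
\xi_{n+1}=(I+aA(\ep t_n))\xi_n+aM_{n+1}+a\varepsilon_{n+1}-\big(\lambda(y_{n+1})-\lambda(y_n)\big).
\end{equation}

Let $\Phi(t,u)$ be the transition matrix of $\dot r=A(\ep t)r$, and set
\[
\cp=\sup_{t\ge u}e^{\beta(t-u)/2}\|\Phi(t,u)\|.
\]
Thus $\cp<\infty$ is hypothesis $(\dagger)$ with rate $\beta/2$. One revolution of the target takes time $2\pi/\ep$, and $\Phi(2\pi/\ep,0)$ is the \emph{monodromy matrix}. The \emph{critical speed} $\ep_c$ is the infimum of the speeds $\ep$ at which $\dot r=A(\ep t)r$ fails to be exponentially stable for some $A\in\A$. Finally, put
\[
Z=\min\{d^2,\ep^{-1/2}\},\qquad L=\log(2+\ep/\beta^2).
\]

\subsection{Perturbation analysis}

Our $h$ is Lipschitz in $y$ only for bounded $x$. We therefore make the routine passage from $\Phi$ to the tracking error directly, without appealing to \cite{KBS}.

\begin{lem}\label{sa}
Let $A\in\A$.
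\begin{enumerate}
\item[(i)] If $\cp<\infty$ and $a\le\beta/(16\cp)$, then for all $n\ge0$,
\begin{equation}\label{track}
\E\big[\|\xi_n\|^2\big]^{1/2}\le\cp\left(\frac{4(\varepsilon^*+L_\lambda\ep)}{\beta}+2\sigma\sqrt{\frac a\beta}+e^{-\beta t_n/4}\|\xi_0\|\right).
\end{equation}
\item[(ii)] In the Gaussian case, if $\|\Phi(t,u)\|\ge\Theta$ for some $t\ge u$, then $\limsup_n\E\|\xi_n\|^2\ge a\Theta^2/(9d)$ for all sufficiently small $a$.
\item[(iii)] In the Gaussian case, if the monodromy matrix has spectral radius greater than one, then $\limsup_n\E\|\xi_n\|^2=\infty$ for all sufficiently small $a$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Psi(n,k)$ be the ordered product of the matrices $I+aA(\ep t_j)$, $k\le j<n$. Each factor is within $2a^2$ of $\Phi(t_{j+1},t_j)$. Under the hypothesis of (i), expanding the product gives
\[
\|\Psi(n,k)\|\le\cp\big(e^{-\beta a/2}+2\cp a^2\big)^{n-k}\le\cp(1-\beta a/4)^{n-k}.
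\]
Iterating \eqref{err} and using orthogonality of martingale differences proves \eqref{track}.

In the Gaussian case, the variance of $\xi_n$ gives
\[
\E\|\xi_n\|^2\ge\frac{a^2}{d}\sum_{k=1}^n\|\Psi(n,k)\|^2.
\]
Moreover $\Psi(n,k)-\Phi(t_n,t_k)\to0$ as $a\to0$, uniformly when $t_n-t_k$ is bounded. In (ii), the bound $\|A\|\le1$ implies $\|\Phi(t,u')\|\ge\Theta/e$ for $u'\in[u-1,u]$. This interval contains $1/a+O(1)$ grid points, and the inequality recurs in every revolution. Since $e^2<9$, (ii) follows.

For (iii), split $\mathbb{R}^d$ into the spectral subspace of the monodromy matrix for eigenvalues outside the unit disc and its spectral complement. In adapted norms, the monodromy matrix expands the cone of vectors whose first component is the larger one, and maps it strictly into itself. All nearby matrices do the same. For small $a$ this includes the product of the Euler factors over any one revolution, so $\|\Psi(n,1)\|$ is unbounded.
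\end{proof}

\section{Amplification bounds}

\subsection{Bound on the variation of Lyapunov matrices}

Fix $A\in\A$. Put $B(s)=A(s)+\beta I$, so that $\|e^{tB(s)}\|\le K$. For $\mu>0$ define
\[
P_\mu(s)=\mu\int_0^\infty e^{-\mu t}e^{tB(s)^T}e^{tB(s)}\,dt,
\]
and define $Q_\mu$ in the same way with $B^T$ in place of $B$. Then
\begin{equation}\label{lyap}
0\preceq P_\mu\preceq K^2I,\qquad \mu P_\mu-B^TP_\mu-P_\mu B=\mu I.
\end{equation}

\begin{lem}\label{var}
For every $\mu>0$, $\displaystyle\int_0^{2\pi}\big(\|P_\mu'(s)\|+\|Q_\mu'(s)\|\big)\,ds\le4\pi K^2d^2$.
\end{lem}

\begin{proof}
The map $X\mapsto\mu X-B^TX-XB$ acts on a real space of dimension $d^2$, and its eigenvalues have positive real part. Its determinant $q(s)$ is therefore a positive trigonometric polynomial of degree at most $d^2$. By Cramer's rule, the entries of $qP_\mu$ are trigonometric polynomials of degree at most $d^2$. Apply Lemma \ref{bern} of the appendix to $v^TP_\mu w$ for unit vectors $v,w$. The weight $\theta'$ in that lemma does not depend on $v,w$, so $\|P_\mu'\|\le K^2\theta'$, and $\int_0^{2\pi}\theta'=2\pi d^2$. The same argument applies to $Q_\mu$.
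\end{proof}

\subsection{Bound on $\Phi$}

The matrix $P_\mu$ can be nearly singular, so Lemma \ref{var} does not directly bound the growth of solutions. We use it to count episodes of growth instead. Put $U(t,u)=e^{\beta(t-u)}\Phi(t,u)$ and $R=8K^2$. Call $[u,t]$ a \emph{burst} if $\|U(t,u)\|=R$ and $\|U(t',u')\|\le R$ whenever $u\le u'\le t'\le t$.

\begin{lem}\label{burst}
A burst $[u,t]$ has length $T\ge T_-:=2/\sqrt{K\ep}$. If $1\le\mu T\le2$, then
\[
V:=\int_{\ep u}^{\ep t}\big(\|P_\mu'\|+\|Q_\mu'\|\big)\,ds\ge K^2/R^2.
\]
\end{lem}

\begin{proof}
Freezing $B$ at time $u$ and using Gronwall's inequality gives $R\le K\exp(K\ep T^2/2)$. This proves the first claim.

Choose unit vectors $v,w$ with $w^TU(t,u)v=R$. Set $r(\tau)=U(\tau,u)v$ and $r^*(\tau)=U(t,\tau)^Tw$. On $[u,t]$ both have norm at most $R$, and $\langle r,r^*\rangle=R$. By \eqref{lyap},
\[
\frac{d}{d\tau}\Big[e^{-\mu(\tau-u)}r^TP_\mu(\ep\tau)r\Big]=e^{-\mu(\tau-u)}\Big(-\mu\|r\|^2+\ep\,r^TP_\mu'(\ep\tau)r\Big).
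\]
Integrating, and using $e^z/z\le4$ on $[1,2]$, we get
\[
\frac1T\int_u^t\|r\|^2\,d\tau\le4(K^2+R^2V).
\]
In reversed time $r^*$ solves the equation with matrix $B^T$, so $Q_\mu$ gives the same bound for $r^*$. By Cauchy--Schwarz, $8K^2=R\le4(K^2+R^2V)$.
\end{proof}

\begin{lem}\label{upper}
For $A\in\A$ and $t\ge u$,
\[
\|\Phi(t,u)\|\le8K^2\exp\Big(CZL\big(1+\ep(t-u)\big)-\tfrac34\beta(t-u)\Big).
\]
If $\ep\le c\beta^2$, the term containing $ZL$ can be omitted.
\end{lem}

\begin{proof}
Start from $u_0=u$. Let $u_{i+1}$ be the first time $t'$ at which $\max_{u_i\le u'\le t'}\|U(t',u')\|$ reaches $R$. Each $[u_i,u_{i+1}]$ contains a burst. If $k$ of these intervals are completed by time $t$, then $\|U(t,u)\|\le R^{k+1}$, and we have $k$ bursts with disjoint interiors.

At most $(t-u)/T_+$ of them have length at least $T_+:=4\log R/\beta$. These contribute a factor at most $e^{\beta(t-u)/4}$. If $\ep\le c\beta^2$, then $T_-\ge T_+$ and there are no others.

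In general, sort the others by length into the classes $[2^jT_-,2^{j+1}T_-)$. At most $CL$ classes occur. Lemmas \ref{var} and \ref{burst}, with $\mu=2^{-j}/T_-$, show that each class has at most $4\pi R^2d^2(1+\ep(t-u))$ members. Also, the total number of bursts is at most $(t-u)/T_-\le C\ep^{-1/2}\cdot\ep(t-u)$. Taking the smaller of the two counts proves the lemma.
\end{proof}

\subsection{Paths with many turns and few lines}

A \emph{path} of duration $D$ is a continuous piecewise linear function $p:[0,D]\to\mathbb{R}$ that vanishes on its first and last segments. Its \emph{turns} are the interior points where the slope changes. Its \emph{lines} are the distinct lines containing a segment of its graph.

The idea of repeating a path on a square grid, so that the copies share lines, is from \cite{BRSSS}. We also need control of the spacing of the turns and of the slopes, so we give a full proof.

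\begin{lem}\label{path}
For each $\eta\in(0,1)$ and all sufficiently large $T$, there is a path such that:
\begin{enumerate}
\item[(P1)] its duration $D$ lies in $[T^{1-\eta},T]$, and it has at least $D/2$ turns;
\item[(P2)] each segment lasts at least $1/2$, and each change of slope has modulus in $[1/2,2]$;
\item[(P3)] its slopes have modulus at most $T^\eta$, and it has at most $T^{1/2+\eta}$ lines.
\end{enumerate}
\end{lem}

\begin{proof}
Call $\rho$ \emph{attainable} if there are paths, indexed by $T\to\infty$, with the following properties, uniformly over segments and turns:
\begin{itemize}
\item the duration is $D=T^{1+o(1)}$, and there are at least $(1-o(1))D$ turns;
\item segments last at least $1-o(1)$, and slope changes have modulus $1+o(1)$;
\item slopes are ratios of integers of modulus at most $T^{o(1)}$;
\item there are at most $T^{\rho+o(1)}$ lines.
\end{itemize}
Unit segments with slopes $0,1,0,-1,0,1,\dots,-1,0$ show that $1$ is attainable. We prove that if $\rho$ is attainable, then so is $\rho'=2\rho/(1+2\rho)$. The iterates of this map tend to $1/2$. The lemma then follows after finitely many steps, by taking the path with index $T^{1-\eta/2}$.

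\emph{Parameters.} Take the path for $\rho$ with index $T^{1-\rho'}$, and let $D_0$ be its duration. Its segments are parallel to integer vectors with entries bounded by some $H=T^{o(1)}$, $H\ge2$. Put
\[
m=\Big\lceil\exp\sqrt{\log H\log T}\Big\rceil,\qquad k=\Big\lfloor\frac{\rho'\log T}{2\log m}\Big\rfloor.
\]
Then $m=T^{o(1)}$, $H=m^{o(1)}$, $m^{2k}=T^{\rho'+o(1)}$ and $k/m\to0$.

Apply the shear $\Sigma(u,p)=(u+p/m,p)$ to the graph. A segment of slope $\alpha$ has its duration multiplied by $1+\alpha/m$, and its slope becomes $\alpha/(1+\alpha/m)=\alpha+O(H^2/m)$. The result is a path $p_0$ of duration $D_0$ that still has the listed properties.

\emph{Repetition.} Given $p_{i-1}$ of duration $D_{i-1}$, put $l_i=(1+1/m)D_{i-1}$ and $D_i=m^2l_i$. Translate the graph of $p_{i-1}$ by each of the vectors
\[
\Sigma\big(ml_i(j,j')\big)=\big(l_i(mj+j'),\,ml_ij'\big),\qquad0\le j,j'<m.
\]
The copies start at times $0,l_i,\dots,(m^2-1)l_i$. Each is followed by free time $G=D_{i-1}/m$. In this time we must reach the height of the next copy, or height zero after the last copy. The required change of height has modulus $b\in[m^2G,2m^3G]$.

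Let $\nu=4m^3$. Use the slopes $1,2,\dots,\nu,\dots,2,1$, or their negatives. Each lasts one unit, except that $\nu$ lasts $b/\nu-(\nu-1)$. This changes the height by exactly $b$, in time at most $G/2+\nu$. Stay horizontal for the remaining time. As $G\ge T^{1-\rho'-o(1)}$, all these pieces last at least one unit. We call such a link a connector. The copies and connectors form a path $p_i$ of duration $D_i$.

\emph{Counting.} The path $p_k$ contains $m^{2k}$ copies of $p_0$ and has duration $(1+o(1))m^{2k}D_0=T^{1+o(1)}$. So it has the first three properties. It has at most $2m^{2k}$ connectors, each with $2\nu$ lines, which accounts for at most $T^{\rho'+o(1)}$ lines.

Now take a line of the original path, with integer direction $(v,w)$. Its copies are the images under $\Sigma$ of its translates by $\sum_iml_i(j_i,j_i')$. Such a translate depends only on the $k$ integers $vj_i'-wj_i$, each of which takes at most $4Hm$ values. Hence the copies of $p_0$ use at most
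\[
T^{\rho(1-\rho')+o(1)}(4Hm)^k=T^{\rho'/2+\rho'/2+o(1)}
\]
lines. Thus $\rho'$ is attainable.
\end{proof}

\subsection{The system built from a path}

We give each line a small oscillator whose frequency follows that line. At each turn, the oscillator of the old line drives that of the new one. A frozen system sees at most one of these couplings at resonance, while the moving system meets all of them in order.

Fix a path satisfying (P2), with duration $D\ge1$, turns $u_1<\dots<u_N$, and slopes bounded by $S\ge1$. Let its successive segments lie on the lines $\ell_0,\ell_1,\dots,\ell_N=\ell_0$. Write the line $\ell$ as $p=\alpha_\ell u+b_\ell$, so that $|\alpha_\ell|\le S$ and $|b_\ell|\le2SD$. Let $W\ge D$. Let $\Gamma,\Lambda\ge1$ be constants to be chosen, and put $g=\Gamma\sqrt\Lambda$. Define
\[
\omega_\ell(s)=\Lambda(\alpha_\ell W\sin s+b_\ell\cos s),\qquad
J=\begin{pmatrix}0&0&0\\1&-1&0\\0&1&-1\end{pmatrix},\qquad E=e_1e_3^T.
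\]
The state space has one block $\mathbb{C}^3$ for each distinct line. Let $E_j$ have the block $E$ in position $(\ell_j,\ell_{j-1})$ and zeros elsewhere. These positions are off the diagonal, and they are distinct because two lines meet at most once. Set
\[
F_0(s)=\bigoplus_\ell\big(\ii\omega_\ell(s)I+J\big),\qquad F(s)=F_0(s)+g\sum_{j=1}^NE_j.
\]
Put $\Pi(\tau)=\bigoplus_\ell e^{\tau J}$. For $\tau\ge0$ the matrix $e^{\tau J}$ is stochastic, and
\begin{equation}\label{pi}
\|\Pi(\tau)\|\le\sqrt3,\qquad(e^{\tau J})_{11}=1,\qquad(e^{\tau J})_{31}=1-(1+\tau)e^{-\tau}.
\end{equation}

We use the time variable $\tau=Ws$. Since $\ell_{j-1}$ and $\ell_j$ meet at $u_j$, their frequency difference is
\[
\Delta_j(\tau):=(\omega_{\ell_{j-1}}-\omega_{\ell_j})(\tau/W)=\Lambda\kappa_jW\sin\frac{\tau-\tau_j}{W},\qquad\tau_j=W\arctan\frac{u_j}{W},
\]
where $1/2\le|\kappa_j|\le3$ and $0\le\tau_j\le D$. Extend the indices to $\mathbb{Z}$ by $\tau_{j+N}=\tau_j+\pi W$, $\kappa_{j+N}=-\kappa_j$, $\ell_{j+N}=\ell_j$ and $E_{j+N}=E_j$. By (P2) and $W\ge D$,
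\begin{equation}\label{det}
\tau_{j+1}-\tau_j\ge\tfrac14,\qquad|\Delta_j(\tau)|\ge\frac\Lambda\pi\operatorname{dist}(\tau,\tau_j+\pi W\mathbb{Z}),\qquad|\dot\Delta_j|\le3\Lambda.
\end{equation}

Call $[\tau_j-\frac18,\tau_j+\frac18]$ the $j$th \emph{window}, and call the intervals between consecutive windows \emph{gaps}. On the $j$th window, turn $j$ (modulo $N$) is \emph{active} and we put $F_1=F_0+gE_j$. On a gap, no turn is active and $F_1=F_0$. Let $\delta(\tau)\ge1/8$ be the distance from $\tau$ to the nearest $\tau_i$ belonging to an inactive turn. Over any one window or gap, $\int\delta^{-3/2}\,d\tau\le C$.

The next lemma removes all inactive couplings, with errors independent of their number.

\begin{lem}\label{nf}
On each window or gap there are smooth matrix functions $X(\tau),\Xi(\tau)$ with $(I-X)F=F_1(I-X)+\Xi$ and
\[
\|X\|\le\frac{Cg}{\Lambda},\qquad\|\dot X\|\le\frac{Cg}{\Lambda}\,\delta^{-3/2},\qquad\|\Xi\|\le\frac{Cg}{\Lambda^2}\,\delta^{-3/2}.
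\]
\end{lem}

\begin{proof}
For each inactive $j\in\{1,\dots,N\}$, put in position $(\ell_j,\ell_{j-1})$ of $X$ the block
\[
X_j=g\left(\frac{E}{\ii\Delta_j}+\frac{[J,E]}{(\ii\Delta_j)^2}\right),\qquad[J,E]=e_2e_3^T-e_1e_2^T+e_1e_3^T.
\]
All other blocks are zero. Each $X_j$ is strictly upper triangular, so $EX_j=X_jE=0$. Hence $E_iX=XE_i=0$ for every $i$, and
\[
\Xi=(I-X)F-F_1(I-X)=g\sum_{j\text{ inactive}}E_j+F_0X-XF_0.
\]
Its block for an inactive turn $j$ is
\[
gE-\ii\Delta_jX_j+[J,X_j]=g\,[J,[J,E]]/(\ii\Delta_j)^2,
\]
and its other blocks vanish. By \eqref{det},
\[
\sum_{j\text{ inactive}}|\Delta_j|^{-k}\le C\Lambda^{-k}\delta^{1-k}\qquad(k=2,4).
\]
Also $\|X_j\|\le Cg/|\Delta_j|$ and $\|\dot X_j\|\le Cg\Lambda/\Delta_j^2$. Since the blocks occupy distinct positions, the three bounds hold in the Frobenius norm, and hence in the operator norm.
\end{proof}

\subsection{Bound on the frozen system}

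\begin{lem}\label{frozen}
If $\Lambda$ is sufficiently large in terms of $\Gamma$ alone, then $\|e^{tF(s)}\|\le18g\,e^{t}$ for all $s$ and all $t\ge0$.
\end{lem}

\begin{proof}
Apply Lemma \ref{nf} at $\tau=Ws$. For large $\Lambda$ we have $\|X\|\le1/2$. Then $F$ is similar to $F_1+\Xi(I-X)^{-1}$ through a matrix of condition number at most $3$. Since $E_je^{tF_0}E_j=0$, the Duhamel series for $e^{tF_1}$ has at most two terms, and
\[
\|e^{tF_1}\|\le\sqrt3+3gt\le6g\,e^{t/2}.
\]
Gronwall's inequality gives $\|e^{tF}\|\le18g\exp\big((\frac12+12g\|\Xi\|)t\big)$. Finally, $g\|\Xi\|\le C\Gamma^2/\Lambda\le1/24$ for large $\Lambda$.
\end{proof}

\subsection{Bound on the moving system}

\begin{lem}\label{moving}
There is an absolute constant $\Gamma$ such that the following holds for all $\Lambda$ above an absolute constant. For every $k\ge1$, the transition matrix of $\dot w=F(\tau/W)w$ from $\tau_1+\frac18$ to $\tau_k+\frac18$ has norm at least $\frac12e^{16(k-1)}$.
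\end{lem}

\begin{proof}
Put $c_0=1-\frac54e^{-1/4}\approx0.026$ and $\Gamma=2e^{16}/c_0$. Below, $o(1)$ refers to operator norms as $\Lambda\to\infty$, uniformly in the path, $W$ and $j$. Note that $g/\Lambda=o(1)$.

Multiply block $\ell$ by $\exp(-\ii\int_0^\tau\omega_\ell(\tau'/W)\,d\tau')$. This unitary change of variables replaces $F_0$ by $\bigoplus J$ and $E_j$ by $e^{\ii\phi_j}E_j$, where $\dot\phi_j=\Delta_j$. We write all transition matrices in these variables.

\emph{The system $F_1$.} On a gap its transition matrices are given by $\Pi$. On a subinterval $[\tau',\tau'']$ of the $j$th window, its transition matrix is exactly
\begin{equation}\label{win}
\Pi(\tau''-\tau')+g\int_{\tau'}^{\tau''}e^{\ii\phi_j(\tau)}\,\Pi(\tau''-\tau)E_j\Pi(\tau-\tau')\,d\tau.
\end{equation}
The integrand has a single nonzero block, and $|\ddot\phi_j|\ge\Lambda/4$. By \eqref{vdc}, the norm of \eqref{win} is at most $C\Gamma$.

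On the whole window, substitute $z=2W\sin((\tau-\tau_j)/(2W))$. The phase becomes $\phi_j(\tau_j)+\Lambda\kappa_jz^2/2$, and the new amplitude has uniformly bounded $C^2$ norm. By \eqref{sp}, the matrix \eqref{win} equals
\[
\Pi(\tfrac18)(I+\chi_jE_j)\Pi(\tfrac18)+o(1),\qquad|\chi_j|=\Gamma\sqrt{2\pi/|\kappa_j|}\in[\Gamma,4\Gamma].
\]

\emph{The system $F$.} By Lemma \ref{nf}, $(I-X)w$ solves the equation for $F_1$ perturbed by $(\Xi-\dot X)(I-X)^{-1}$. The norm of this perturbation has integral $o(1)$ over each window or gap. There the transition matrices of $F_1$ are bounded by $C\Gamma$, and $X=o(1)$. By Gronwall's inequality, the transition matrices of $F$ and $F_1$ over a window or gap differ by $o(1)$. Hence the transition matrix of $F$ from $\tau_{j-1}+\frac18$ to $\tau_j+\frac18$ is
\[
T_j=\Pi(\tfrac18)(I+\chi_jE_j)\Pi(\tau_j-\tau_{j-1}-\tfrac18)+o(1).
\]

\emph{Accumulation.} Let $e_{\ell,i}$ be the $i$th basis vector of block $\ell$, and put
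\[
v_j=\Pi(\tfrac18)e_{\ell_j,1},\qquad f_j^T=e_{\ell_{j-1},3}^T\,\Pi(\tau_j-\tau_{j-1}-\tfrac18).
\]
By \eqref{pi} and \eqref{det}, for large $\Lambda$,
\[
\|T_j-\chi_jv_jf_j^T\|\le2,\qquad1\le\|v_j\|\le\sqrt3,\qquad\|f_j\|\le1,\qquad f_j^Tv_{j-1}\ge c_0.
\]
Suppose that $\|v-v_{j-1}\|\le c_0/2$. Then $\zeta=\chi_jf_j^Tv$ satisfies $|\zeta|\ge\Gamma c_0/2=e^{16}$, and
\[
\|\zeta^{-1}T_jv-v_j\|\le4e^{-16}\le c_0/2.
\]
Starting from $v_1$, induction gives $\|T_k\cdots T_2v_1\|\ge(1-c_0/2)e^{16(k-1)}$. Dividing by $\|v_1\|$ proves the lemma.
\end{proof}

From now on $\Gamma$ and $\Lambda$ are absolute constants for which Lemmas \ref{frozen} and \ref{moving} both hold, and $K_0=18g$.

\section{Main result}

\begin{thm}\label{main}
Consider the model of Section 2.1 with $K\ge K_0$, and let $0<\eta<1$. There are $c,C>0$ depending only on $K$, and $Z_0$ depending only on $\eta$, such that the following hold.
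\begin{enumerate}
\item[(a)] If $\ep\le c\beta^2$, then $\cp\le8K^2$ for every $A\in\A$.
\item[(b)] If $\ep ZL\le c\beta$, then $\cp\le\exp(CZL)$ for every $A\in\A$.
\item[(c)] If $Z\ge Z_0$ and $\ep\ge Z^\eta\beta^2$, then some $A\in\A$ has $\sup_{t\ge u}\|\Phi(t,u)\|\ge\exp(Z^{1-\eta})$. In the Gaussian case, for all sufficiently small $a$,
\[
\limsup_{n\to\infty}\E\big[\|\xi_n\|^2\big]^{1/2}\ge\tfrac13\sqrt{a/d}\;\exp(Z^{1-\eta}).
\]
\item[(d)] If $Z\ge Z_0$ and $\ep Z^{1-\eta}\ge\beta$, then some $A\in\A$ has a monodromy matrix of spectral radius at least $\exp(Z^{1-\eta})$. In the Gaussian case, $\limsup_n\E\|\xi_n\|^2=\infty$ for all sufficiently small $a$.
\end{enumerate}
In cases (a) and (b), the all-time bound \eqref{track} holds whenever $a\le\beta/(16\cp)$.
\end{thm}

\begin{proof}
Parts (a) and (b) follow from Lemma \ref{upper}. All statements about $\xi_n$ follow from those about $\Phi$ by Lemma \ref{sa}. Since $\ep Z^2\le1$, the hypothesis of (d) implies that of (c), so one construction will serve for both.

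Apply Lemma \ref{path} with $T=Z^{1-\eta/2}$ and with $\eta/8$ in place of $\eta$. We get a path with
\[
Z^{1-\eta}\le D\le Z^{1-\eta/2},\qquad D/2\le N\le2D,\qquad S=Z^{\eta/8}.
\]
It has at most $Z^{1/2-\eta/8}$ lines, which is at most $d/6$ when $Z_0$ is large. Set
\[
W=\max\{D,\beta/\ep\},\qquad A(s)=\ep W\big(F(s)-2I\big).
\]
Identify $\mathbb{C}^3$ with $\mathbb{R}^6$, and append a diagonal block $-\beta I$ to reach dimension $d$.

The matrix $A(s)$ is affine in $(\cos s,\sin s)$. By Lemma \ref{frozen} and $\ep W\ge\beta$, we have $\|e^{tA(s)}\|\le K_0e^{-\beta t}$. Also $\|F-2I\|\le C_1SW$ for an absolute constant $C_1$. Therefore
\[
\ep W\|F-2I\|\le C_1S\max\{\ep D^2,\beta^2/\ep\}\le C_1Z^{\eta/8-\eta}\le1
\]
when $Z_0$ is large. Thus $A\in\A$.

In the time variable $\tau=\ep Wt$, the equation $\dot r=A(\ep t)r$ becomes $dr/d\tau=(F(\tau/W)-2I)r$ on the blocks belonging to the lines. Lemma \ref{moving} with $k=N$ gives times $t\ge u$ with
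\[
\|\Phi(t,u)\|\ge\tfrac12e^{16(N-1)-2D}\ge e^D.
\]
This proves (c).

In case (d) we have $\beta/\ep\le Z^{1-\eta}\le D$, so $W=D$. Lemma \ref{moving} with $k=1+2Nn$ shows that a transition matrix over $n$ full revolutions, from a fixed starting time, has norm at least
\[
\tfrac12\exp\big(n(32N-4\pi D)\big)\ge\tfrac12e^{3nD}.
\]
Hence the monodromy matrix has spectral radius at least $e^{3D}$.
\end{proof}

\begin{cor}\label{crit}
Consider the model of Section 2.1 with $K\ge K_0$, and put $Y=\min\{d^2,1/\beta\}$. For every $\eta\in(0,1)$,
\[
\frac{c\,\beta}{Y\log(e/(\beta Y))}\le\ep_c\le\frac{C_\eta\,\beta}{Y^{1-\eta}}.
\]
In particular, for fixed $K$, $\ep_c=\beta^{o(1)}\max\{\beta^2,\beta/d^2\}$ as $\beta\to0$, uniformly in $d\ge2$.
\end{cor}

\begin{proof}
If $Y=1/\beta$, the lower bound is part (a). If $Y=d^2$, it follows from part (b), because $Z\le Y$, and $L\le2\log(e/(\beta Y))$ whenever $\ep\le\beta/Y$.

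For the upper bound, take $\ep=\beta/Y^{1-\eta}$. Then $\ep\le Y^{\eta-2}$, so $Z\ge Y^{1-\eta/2}$ and $\ep Z^{1-\eta/2}\ge\beta$. Part (d), with $\eta/2$ in place of $\eta$, applies once $Y$ exceeds a constant depending on $\eta$.

For the remaining values of $Y$ it suffices to show $\ep_c\le6\beta$. We use a planar example of Markus--Yamabe type, padded with $-\beta I$:
\[
A(s)=\beta\,e^{s\Omega/2}\begin{pmatrix}-2&6\\0&-2\end{pmatrix}e^{-s\Omega/2},\qquad\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
It is affine in $(\cos s,\sin s)$ and satisfies \eqref{class} with overshoot $6\le K_0$. At $\ep=6\beta$, the substitution $r=e^{\ep t\Omega/2}\tilde r$ gives the constant matrix $\beta\left(\begin{smallmatrix}-2&3\\3&-2\end{smallmatrix}\right)$, which has the eigenvalue $\beta>0$.

The last claim follows from $1\le Y\le1/\beta$.
\end{proof}

\noindent\textbf{Remarks.}
\begin{enumerate}
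\item Suppose $d^\eta\beta^2\le\ep\le c\beta/(d^2L)$, where we may take $c\le\log2$. Then $\beta\le d^{-2}$ and $\ep\le d^{-4}$, so $Z=d^2$. For large $d$, parts (b) and (c) give
\[
\exp(d^{2-\eta})\le\sup_{A\in\A}\cp\le\exp(Cd^2L).
\]
The lower bound holds whichever decay rate is used in $(\dagger)$.

\item For example, let $\beta=d^{-4}$ and $\ep=d^{-7}$, with $d$ large. The target is slower than the frozen decay by a factor $d^3$, and $(\dagger)$ holds throughout $\A$. Yet the worst-case coefficient of $\sqrt a$ in the tracking bound is $\exp(d^{2+o(1)})$, even when $\lambda$ is constant. So $\cp$ cannot be replaced in \eqref{track} by any polynomial in $K$, $1/\beta$ and $d$.

\item Part (a) is the classical freezing estimate and is included for completeness. Parts (a) and (b) hold for every $K\ge1$. Parts (c) and (d) need some overshoot, since $K=1$ forces $A+A^T\preceq-2\beta I$ and hence $\cp=1$ at every speed.
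\end{enumerate}

\section{Conclusion and Future Work}

For linear drifts whose matrix is affine in a circular target, with a fixed and sufficiently large overshoot, the ratio $\beta/\ep$ needed to guarantee all-time tracking is $\min\{d^2,1/\beta\}$, up to factors $\beta^{o(1)}$. The time scale condition behind $(\dagger)$ can be relaxed to this point and no further. In the range of Remark 1, relaxing it costs a constant that is exponential in nearly $d^2$.

We have not determined whether the logarithm in part (b) or the loss $\eta$ in parts (c) and (d) can be removed, nor whether the same law holds for every $K>1$. Another open question is the joint dependence on smoothness and dimension when $A(\cdot)$ is only of class $C^k$.

\section*{Appendix: Three classical estimates}

The first estimate is a form of the rational Bernstein inequality of \cite{BEZ}. We include its short proof.

\begin{lem}\label{bern}
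Let $q>0$ be a trigonometric polynomial of degree at most $n$, where $n\ge1$. There is a smooth function $\theta$ with $\theta'>0$ and $\int_0^{2\pi}\theta'=2\pi n$ such that $|f'|\le\theta'\sup|f|$ whenever $qf$ is a real trigonometric polynomial of degree at most $n$.
\end{lem}

\begin{proof}
By the Fej\'er--Riesz theorem, $q(s)=|\varphi(e^{\ii s})|^2$ for a polynomial $\varphi$ of degree at most $n$ with no zeros in the closed unit disc. The function $z^n\overline{\varphi(1/\bar z)}/\varphi(z)$ is a Blaschke product of degree $n$. Write its value at $z=e^{\ii s}$ as $e^{\ii\theta(s)}$. Then $\theta'>0$ and $\int_0^{2\pi}\theta'=2\pi n$. Moreover $qe^{\ii\theta}=e^{\ii ns}\,\overline{\varphi(e^{\ii s})}^{\,2}$ has degree at most $n$.

By scaling, it suffices to prove $|f'|\le\theta'$ when $\sup|f|<1$. Given $s_0$, choose $\alpha$ with $|\theta(s_0)+\alpha|<\pi/2$ and $\sin(\theta(s_0)+\alpha)=f(s_0)$. The function $\sin(\theta+\alpha)-f$ alternates in sign at the $2n$ extreme points of the sine in a period. Its product with $q$ has degree at most $n$, so it has exactly one zero between consecutive extreme points. It therefore passes from negative to positive at $s_0$, which gives $f'(s_0)\le\theta'(s_0)$. Apply the same argument to $-f$.
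\end{proof}

The other two are van der Corput's estimate and the stationary phase formula for a quadratic phase \cite[Chapter VIII]{Stein}. Let $\phi$ be real and smooth, and let $\psi$ be smooth. If $|\phi''|\ge\vartheta>0$ on an interval, then over that interval
\begin{equation}\label{vdc}
\Big|\int e^{\ii\phi}\psi\Big|\le C\vartheta^{-1/2}\Big(\sup|\psi|+\int|\psi'|\Big).
\end{equation}
If $\vartheta\ne0$ is real and $1/10\le z_0\le1$, then
\begin{equation}\label{sp}
\left|\int_{-z_0}^{z_0}e^{\ii\vartheta z^2/2}\psi(z)\,dz-e^{\ii\pi\operatorname{sgn}(\vartheta)/4}\sqrt{\frac{2\pi}{|\vartheta|}}\,\psi(0)\right|\le\frac{C\|\psi\|_{C^2}}{|\vartheta|}.
\end{equation}
The constants in both are absolute.

\end{document}
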